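# Adaptive Discriminant Analysis of Gaussian Classes Is a Threshold Rule

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive discriminant analysis (ADA) classifies a signal from a few linear features, each chosen to maximize the mutual information with the class given the earlier ones. For two Gaussian classes with a common mean, Gribonval proved that every step selects the largest or the smallest remaining eigenvalue of $\Sigma_0^{-1}\Sigma_1$. He left open which one is selected, and exactly when the choice depends on the signal. We settle both questions. For arbitrary means, covariances and dictionaries, the choice between any two features is decided by a single threshold on the posterior log-odds. The threshold is finite if, and only if, the two Kullback–Leibler divergences rank the features in strictly opposite ways. The threshold structure extends to every selection criterion with a strictly log-concave weight, including the Gini index, and log-concavity is necessary. For a common mean, we determine all the orders of observation that can occur. We also compute the error exponent of ADA in the regime where it stays adaptive: it is that of the worse of two fixed orders, and it can be an arbitrarily small fraction of the exponent of linear discriminant analysis (LDA).**

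***Index Terms*—Adaptive feature selection, Chernoff information, classification tree, discriminant analysis, mutual information, receiver operating characteristic (ROC), single crossing.**

## I. Introduction

When only a few projections of a signal can be computed, it is natural to let each one depend on the values of the previous ones. Gribonval [1] formalized this idea as ADA and analyzed it for two Gaussian classes with equal covariances or equal means. In the second case he showed that the features are eigenvectors of $\Sigma_0^{-1}\Sigma_1$, taken from one end of the spectrum or the other in an order that can depend on the signal.

His main result [1, Th. 3] describes this order only in part. When eigenvalues remain on both sides of 1, the two candidates are compared only for posterior probabilities near 0, 1/2 and 1, and the algorithm of [1] covers the other values by heuristics. The existence of explicit decision rules, and of necessary and sufficient conditions for data dependence, is left open there.

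We give such rules and conditions, and our comparison of features needs neither equal means nor equal covariances. The key fact is geometric: the optimal ROC curves of two scalar Gaussian features cross at most once, in a direction fixed by their variance ratios.

Section II reviews earlier work, and Section III defines the gain of a feature. Section IV states the threshold rule (Theorem 1), the class of criteria that obey it (Theorem 2), and the complete description of the adaptive order (Theorem 3). Section V gives the resulting algorithm and its error exponent (Theorem 4). The proofs are collected in the Appendix.

## II. From Fixed to Adaptive Projections

### A. Fixed Projections

For Gaussian classes with a common mean, the best fixed projections for the usual divergences are spanned by extreme eigenvectors of $\Sigma_0^{-1}\Sigma_1$ [2], [3]. Chen and Kortje [4] study the Kullback–Leibler criterion for general means. For a common mean, they show that its two directions select the same subspace when all eigenvalues lie on one side of 1.

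### B. Adaptive Projections

Greedy information maximization goes back to DeGroot [5], to classification and regression trees (CART) [6], and to active testing [7]. After [1], adaptive features for classification have been designed by numerical optimization for Gaussian mixtures [8], by training neural networks [9], and by posterior sampling [10]. To our knowledge, [1, Th. 3] has remained the most precise description of the exact greedy order.

For two hypotheses and experiments that can be repeated at will, adaptivity does not improve the best error exponent [11], [12]. Those results do not give the exponent of the greedy rule.

### C. Comparison of Experiments

Bradt and Karlin [13] compared two-class experiments through their Bayes risks and Kullback–Leibler numbers. We borrow two classical tools: the representation of a divergence as a mixture of Bayes risks [14], and the fact that a log-concave kernel does not add sign changes to a function that has only one [15]. The curves we study are known as proper binormal ROC curves [16]. We have not found their single-crossing property in the literature.

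## III. The Gain of a Feature

### A. Scores and Types

The class $Y\in\{0,1\}$ has prior $p_0=\mathcal P(Y=1)\in(0,1)$. Given $Y=y$, the signal $X\in\mathbb R^N$ has the known law $\mathcal N(\vec\mu_y,\Sigma_y)$, with $\Sigma_y$ invertible. We write $\mathcal P_y$ and $\mathbb E_y$ for probability and expectation under class $y$. Features have the form $\langle X,g\rangle$, with $g$ in a dictionary $\mathcal D$ of unit vectors.

After $m$ observations, the posterior probability of class 1 is $p_m$, and the *score* is $S_m=\log(p_m/(1-p_m))$. The letters $p$ and $S$ are always related in this way.

Given the observations and $Y=y$, a new feature is Gaussian [1, (19)–(20)], say with mean $m_y$ and variance $s_y^2$.

*Definition 1:* The *type* of the feature is
$$E=(\eta,\lambda):=\big(|m_1-m_0|/s_0,\ s_1^2/s_0^2\big).$$
A feature in the span of those already observed has the *null type* $(0,1)$.

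Up to an affine map, a feature of type $E$ has law $\mathcal N(0,1)$ in class 0 and $\mathcal N(\eta,\lambda)$ in class 1. Let $L$ be its likelihood ratio, so that observing it adds $\log L$ to the score. With $a(\lambda):=\lambda-\log\lambda$, its two Kullback–Leibler divergences are
$$D_1(E):=\mathbb E_1\log L=\tfrac12\big(a(\lambda)-1+\eta^2\big),$$
$$D_0(E):=-\mathbb E_0\log L=\tfrac12\big(a(1/\lambda)-1+\eta^2/\lambda\big).$$

### B. Selection Criteria

*Definition 2:* A *criterion* is a continuous function $H$ on $[0,1]$ that is smooth on $(0,1)$, with $H''<0$. The *gain* of type $E$ at score $S$ is the expected decrease of $H$ at the posterior:
$$G(E,S):=H(p)-\mathbb E_0\Big[(1-p+pL)\,H\Big(\frac{pL}{1-p+pL}\Big)\Big].\tag{1}$$
The *weight* of the criterion is $\omega(S):=-p(1-p)^2H''(p)$.

At each step, ADA observes a feature of maximal gain. When $H$ is the binary entropy, the gain is the conditional mutual information used in [1], and $\omega(S)=1/(1+e^S)$. For the Gini index $H(p)=p(1-p)$ of CART, $\omega(S)=2e^S/(1+e^S)^3$. Both weights are strictly log-concave.

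## IV. Threshold Rules for Two Gaussian Classes

### A. Notations

Consider two distinct types $E_A=(\eta_A,\lambda_A)$ and $E_B=(\eta_B,\lambda_B)$, labeled so that $\lambda_A\le\lambda_B$. Put
$$\Delta(S):=G(E_B,S)-G(E_A,S),$$
$$C_0:=2\big(D_1(E_B)-D_1(E_A)\big),\qquad C_1:=2\big(D_0(E_B)-D_0(E_A)\big).$$
When $\eta_A=\eta_B=0$, these are the quantities $C_0(\lambda_A,\lambda_B)$ and $C_1(\lambda_A,\lambda_B)$ of [1].

### B. Case of Arbitrary Means and Covariances

Our main result applies at every step of ADA, whatever the dictionary.

***Theorem 1:*** *Let the gain be the mutual information.*

*a) There is a unique $\theta\in[-\infty,+\infty]$ such that $\Delta(S)$ has the sign of $\theta-S$ for every real $S$.*

*b) We have $\theta=-\infty$ if and only if $C_0\le0$, and $\theta=+\infty$ if and only if $C_1\ge0$. Thus $\theta$ is finite exactly when $C_0>0>C_1$.*

*c) In any family of types, if $(\eta,\lambda)$ maximizes the gain at score $S$ and a different type $(\eta',\lambda')$ maximizes it at a score $S'>S$, then $\lambda'<\lambda$.*

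*d) A member of the family maximizes the gain at every score if and only if it maximizes both $D_0$ and $D_1$.*

Among given candidates, the more ADA believes in class 1, the smaller the relative variance of class 1 along the feature it selects.

*Remark 1:* Suppose that both covariances are diagonal, the means are arbitrary, and $\mathcal D$ is the canonical basis. The types of the unobserved coordinates then do not depend on the observed values. By Theorem 1, each step of ADA cuts the score axis into intervals, one for each type that can be selected, arranged by decreasing variance ratio.

The next result identifies the property of the entropy that is responsible for this structure.

***Theorem 2:*** *For a criterion $H$, the following are equivalent.*

*i) The weight $\omega$ is log-concave.*

*ii) There are no types with $\lambda_A\le\lambda_B$ and scores $S<S'$ such that $\Delta(S)<0<\Delta(S')$.*

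*If i) fails, then ii) already fails with $\eta_A=\eta_B=0$. If $\omega$ is strictly log-concave, then Theorem 1-(a) and (c) hold for $H$.*

### C. Case where $\vec\mu_0=\vec\mu_1$

Let $\mathcal D$ now be the whole unit sphere. Choose a basis $\{v_k\}$ with $\langle v_k,\Sigma_0v_l\rangle=\delta_{kl}$ and $\Sigma_0^{-1}\Sigma_1v_k=\lambda_kv_k$. The coordinates $Z_k=\langle X-\vec\mu_0,v_k\rangle$ are independent in each class and have types $(0,\lambda_k)$. Observing $Z_k=z$ adds $\ell_{\lambda_k}(z)$ to the score, where
$$\ell_\lambda(z):=-\tfrac12\log\lambda+\tfrac12(1-1/\lambda)z^2.\tag{2}$$

Coordinates with $\lambda_k=1$ carry no information, and we discard them. List the other eigenvalues, with multiplicity, as
$$\alpha_1\le\dots\le\alpha_{n_A}<1<\beta_{n_B}\le\dots\le\beta_1 .$$
ADA is in *state* $(i,j)$ when it has observed the coordinates of $\beta_1,\dots,\beta_i$ and $\alpha_1,\dots,\alpha_j$. We record a step that observes $\beta_{i+1}$ by the letter B, and one that observes $\alpha_{j+1}$ by the letter A.

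Let $\theta(\alpha,\beta)$ be the threshold between the types $(0,\alpha)$ and $(0,\beta)$. For $i+j<n_A+n_B$, put $\theta_{ij}:=\theta(\alpha_{j+1},\beta_{i+1})$, with $\theta_{ij}:=+\infty$ if $j=n_A$ and $\theta_{ij}:=-\infty$ if $i=n_B$. Finally, let
$$l_{ij}:=\begin{cases}S_0-\frac12\sum_{k\le i}\log\beta_k,&j=0\\-\infty,&j\ge1,\end{cases}\qquad r_{ij}:=\begin{cases}S_0-\frac12\sum_{k\le j}\log\alpha_k,&i=0\\+\infty,&i\ge1.\end{cases}$$

***Theorem 3:*** *Let the criterion be the entropy, or any other criterion with a strictly log-concave weight.*

*a) In state $(i,j)$, the gain is maximized by B if $S_{i+j}\le\theta_{ij}$, and by A if $S_{i+j}>\theta_{ij}$. Unless $S_{i+j}=\theta_{ij}$, the maximizer is unique up to scaling, the addition of observed vectors, and the choice of basis in a multiple eigenspace.*

*With this rule, the following hold.*

*b) Suppose that the order begins, with positive probability, with a given word of $i$ letters B and $j$ letters A. Both letters can follow with positive probability if and only if*
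$$l_{ij}<\theta_{ij}<r_{ij}.\tag{3}$$
*Otherwise the next letter is almost surely B if $\theta_{ij}\ge r_{ij}$, and almost surely A if not.*

*c) For a given prior, the order is almost surely independent of the signal if and only if the forced moves in b), started from $(0,0)$, never reach a state that satisfies (3).*

*d) One order serves for almost all signals and for all priors if and only if every $\theta(\alpha_j,\beta_i)$ is infinite. For the mutual information, this means that no pair satisfies $C_0(\alpha_j,\beta_i)>0>C_1(\alpha_j,\beta_i)$.*

For the mutual information, the reduction to the two extreme eigenvalues is due to [1]. The proof also shows that $\theta(\alpha,\beta)$ is nondecreasing in each argument, and that for the mutual information it has the sign of $\log(\alpha\beta)$.

Once both letters have occurred, the condition $C_0>0>C_1$ of [1, Th. 3-(e)] is therefore necessary and sufficient for data dependence. Before that, the score is bounded on one side, and the statement of [1] needs the correction (3).

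*Example 1:* Use the mutual information. Let $\alpha=1/4$, and define $\beta_*>1$ by $a(\beta_*)=a(\alpha)$. By Theorem 1-(b), $\theta(\alpha,\beta_*)=-\infty$, and hence $C_1(\alpha,\beta_*)<0$. For $\beta$ slightly above $\beta_*$ we thus have $C_0>0>C_1$. By continuity of the gain, $\theta(\alpha,\beta)\to-\infty$ as $\beta\downarrow\beta_*$.

Take $N=3$, $p_0=1/2$, $\alpha_1=1/4$ and $\beta_1=5$. Take $\beta_2$ so close to $\beta_*$ that $-\infty<\theta_{10}<-\frac12\log5$. Since $\alpha_1\beta_1>1$, the first letter is B. Then $S_1\ge-\frac12\log5$ by (2), so the order is BAB for every signal, although $C_0>0>C_1$ at the second step.

## V. Algorithm and Classification Error

In this section the means are equal and the gain is the mutual information.

### A. Exact ADA Algorithm

Step 1) Thresholds: Set $\theta_{ij}=-\infty$ if $C_0\le0$, and $\theta_{ij}=+\infty$ if $C_1\ge0$. Otherwise find the unique zero of $\Delta$ by bisection. This table depends neither on the signal nor on the prior.

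Step 2) Initialization: Set $i=j=0$ and $S=S_0$.

Step 3) Selection: If $S\le\theta_{ij}$, increment $i$ and set $\lambda=\beta_i$. Otherwise increment $j$ and set $\lambda=\alpha_j$.

Step 4) Update: Observe the corresponding coordinate $z$ and add $\ell_\lambda(z)$ to $S$.

Step 5) Return to Step 3, or stop and decide class 1 if $S\ge0$ and class 0 otherwise.

Theorem 1 proves that the two heuristic branches of [1, Step 2bis] for $C_0\le0$ and $C_1\ge0$ are exact. The heuristic threshold $\log(C_0/(-C_1))$ of [1, (14)] is exact when $\alpha\beta=1$, which covers the experiments reported there. In general its error is unbounded, as shown in Section X.

### B. Error Exponent

For type $(0,\lambda)$ and $0\le\gamma\le1$, a Gaussian integral gives
$$\chi(\lambda,\gamma):=-\log\mathbb E_0L^\gamma=\tfrac12\log\big(\gamma+(1-\gamma)\lambda\big)-\tfrac{1-\gamma}2\log\lambda.\tag{4}$$
The fixed orders AA…A and BB…B of length $m$ have Chernoff informations
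$$\mathcal C_A:=\max_\gamma\sum_{k\le m}\chi(\alpha_k,\gamma),\qquad\mathcal C_B:=\max_\gamma\sum_{k\le m}\chi(\beta_k,\gamma).$$
By Chernoff's bound, the better of these two orders has error probability at most $e^{-\max(\mathcal C_A,\mathcal C_B)}$. When its thresholds are all finite, ADA behaves like the worse one.

***Theorem 4:*** *Fix $p_0$ and $0<\underline\alpha\le\overline\alpha<1<\underline\beta\le\overline\beta$ with $C_0(\underline\alpha,\underline\beta)>0>C_1(\overline\alpha,\overline\beta)$. There is a constant $K$, depending only on these five numbers, with the following property. For every $m\ge2$ and every spectrum with $\alpha_1,\dots,\alpha_m\in[\underline\alpha,\overline\alpha]$ and $\beta_1,\dots,\beta_m\in[\underline\beta,\overline\beta]$, the error probability $e_m$ of ADA after $m$ observations satisfies*
$$-K\ \le\ -\log e_m-\min(\mathcal C_A,\mathcal C_B)\ \le\ K\sqrt m .$$

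*Example 2:* Let the spectrum consist of two values $\alpha$ and $\beta$, each with multiplicity at least $m$.

- The experiments of [1] use $\alpha=1/4$ and $\beta=4$. The exponent of ADA is about $0.117$ per observation, against $0.112$ for a fixed order that uses both eigenvalues equally often. The baseline in [1] mixes the two eigenvalues at random. The fixed order BB…B also achieves $0.117$.
- For $\alpha=1/4$ and $\beta=3$, we still have $C_0>0>C_1$. The exponent of ADA falls to about $0.074$. LDA with the Bhattacharyya measure, as used in [1], selects AA…A and keeps $0.117$.
- For $\alpha=e^{-\beta/2}$ and large $\beta$, again $C_0>0>C_1$. As $\beta\to\infty$, the exponents of ADA and LDA are equivalent to $\frac12\log\beta$ and $\beta/4$, so their ratio tends to zero.

## VI. Conclusion

For two Gaussian classes, greedy selection between linear features is governed by one threshold per pair, and two closed-form divergences tell whether that threshold is finite. With a common mean, this gives the exact decision rule and the necessary and sufficient conditions asked for in [1]. It also shows that a data-dependent order can be exponentially worse than a fixed one.

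Our results concern the greedy rule with known class distributions. The finite thresholds are given as roots of a one-dimensional integral, not by an elementary formula. The error exponent remains to be found for spectra in which finite and infinite thresholds are mixed.

# Appendix

## VII. Proof of the Theorems

For a type $E$ and $\xi\in[0,1]$, let $R_E(\xi)$ be the largest $\mathcal P_1$-probability of a set of $\mathcal P_0$-probability $\xi$. This is the ROC curve. It is continuous, with $R_E(0)=0$ and $R_E(1)=1$. For $t>0$, put
$$U_E(t):=\mathbb E_0(L-t)_+-(1-t)_+=\max_\xi\big(R_E(\xi)-t\xi\big)-(1-t)_+ .\tag{5}$$
The function $U_E$ is continuous and nonnegative. It determines the law of $L$, and hence $R_E$. We abbreviate $R_{E_A}$ to $R_A$, and similarly for the other subscripts.

We use two lemmas, proved in Sections VIII and IX.

***Lemma 1:*** *Let $E_A\ne E_B$ and $\lambda_A\le\lambda_B$.*

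*a) There is $\xi_0\in[0,1]$ such that $R_B>R_A$ on $(0,\xi_0)$ and $R_B<R_A$ on $(\xi_0,1)$.*

*b) If $\eta_A=\eta_B=0$ and $1\notin(\lambda_A,\lambda_B)$, then $\xi_0\in\{0,1\}$.*

***Lemma 2:*** *For every type and every criterion,*
$$G(E,S)=p\int_{\mathbb R}U_E(e^u)\,\omega(S+u)\,du,$$
$$D_1(E)=\int_{\mathbb R}U_E(e^u)\,du,\qquad D_0(E)=\int_{\mathbb R}U_E(e^u)\,e^{-u}\,du .$$

### A. Proof of Theorem 1

Let $w(u):=U_B(e^u)-U_A(e^u)$. This continuous function is not identically zero, because $R_A\ne R_B$. By Lemma 2,
$$\Delta(S)=p\int w(u)\,\omega(S+u)\,du,\qquad\frac{C_0}2=\int w(u)\,du,\qquad\frac{C_1}2=\int w(u)e^{-u}du,\tag{6}$$
and all three integrals converge absolutely.

We first show that
$$w(u)>0>w(u')\ \Longrightarrow\ u>u'.\tag{7}$$
Put $t=e^u$ and $t'=e^{u'}$. Let $\xi$ maximize $R_B(\xi)-t\xi$, and let $\xi'$ maximize $R_A(\xi')-t'\xi'$. By (5), $R_B(\xi)>R_A(\xi)$ and $R_A(\xi')>R_B(\xi')$, so Lemma 1 gives $\xi<\xi_0<\xi'$. Again by (5),
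$$R_B(\xi)-t\xi>R_A(\xi')-t\xi',\qquad R_A(\xi')-t'\xi'>R_B(\xi)-t'\xi .$$
Adding these inequalities gives $(t-t')(\xi'-\xi)>0$, which proves (7).

If $w\ge0$ everywhere, then $\Delta$, $C_0$ and $C_1$ are all positive by (6), and a) and b) hold with $\theta=+\infty$. If $w\le0$ everywhere, they hold with $\theta=-\infty$.

Otherwise, (7) provides a real $u_0$ with $w\le0$ on $(-\infty,u_0)$ and $w\ge0$ on $(u_0,\infty)$. Define
$$\Gamma(S):=\frac{\Delta(S)}{p\,\omega(S+u_0)}=\int w(u)\,\frac{\omega(S+u)}{\omega(S+u_0)}\,du .\tag{8}$$
The function $\rho:=\omega'/\omega$ is strictly decreasing. The ratio inside the integral has logarithmic derivative $\rho(S+u)-\rho(S+u_0)$ with respect to $S$. It therefore decreases strictly for $u>u_0$ and increases strictly for $u<u_0$. Hence $\Gamma$ is strictly decreasing. It is continuous by (1) and dominated convergence, and a) follows.

For the entropy, the ratio equals $(1+e^{S+u_0})/(1+e^{S+u})$, which is at most $1+e^{u_0-u}$. Dominated convergence and (6) give
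$$\Gamma(-\infty)=C_0/2,\qquad\Gamma(+\infty)=e^{u_0}C_1/2 .$$
Since $\Gamma$ is strictly decreasing, b) follows.

For c), suppose that $\lambda'\ge\lambda$, and apply a) with $E_A=(\eta,\lambda)$ and $E_B=(\eta',\lambda')$. Optimality gives $\theta\le S$ and $\theta\ge S'$, a contradiction.

For d), note that $\Delta\ge0$ everywhere if and only if $\theta=+\infty$. By b), this is equivalent to $C_1\ge0$, and it forces $C_0>0$. Likewise, $\Delta\le0$ everywhere is equivalent to $C_0\le0$, and it forces $C_1<0$. So one type is at least as good as another at all scores if and only if both of its divergences are at least as large. □

### B. Proof of Theorem 2

The proofs of Theorem 1-(a) and (c) used only that $\rho$ is strictly decreasing. This gives the last assertion. If $\rho$ is merely nonincreasing, the same argument shows that either $\Delta$ has constant sign or $\Gamma$ is nonincreasing. Hence i) implies ii).

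For the converse, write (1) as $G(E,S)=\mathbb E_0f_S(L)-f_S(1)$, where
$$f_S(t):=-(1-p+pt)\,H\Big(\frac{pt}{1-p+pt}\Big),\qquad f_S''(t)=\frac pt\,\omega(S+\log t).\tag{9}$$
In particular, $f_S''(1)=p\,\omega(S)$ and $f_S'''(1)=p\,\omega(S)(\rho(S)-1)$. The function $f_S$ is smooth and $|f_S(t)|\le(1+t)\max|H|$. It therefore differs from its cubic Taylor polynomial at 1 by at most a constant times $(t-1)^4$, on all of $(0,\infty)$.

For the type $(0,1+\varepsilon)$, with $\varepsilon$ small and of either sign, and for $k=1,\dots,4$,
$$\mathbb E_0L^k=(1+\varepsilon)^{\frac{1-k}2}\big(1-(k-1)\varepsilon\big)^{-\frac12}=1+\binom k2\frac{\varepsilon^2}2+\binom k3\varepsilon^3+O(\varepsilon^4).$$
So $L-1$ has mean zero, and its second, third and fourth moments are $\varepsilon^2/2$, $\varepsilon^3$ and $0$, up to $O(\varepsilon^4)$. For fixed $S$, it follows that
$$G\big((0,1+\varepsilon),S\big)=\frac{p\,\omega(S)}2\Big[\frac{\varepsilon^2}2+\frac{\rho(S)-1}3\,\varepsilon^3\Big]+O(\varepsilon^4).$$
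Taking $E_A=(0,1-\varepsilon)$ and $E_B=(0,1+\varepsilon+\kappa\varepsilon^2)$, we obtain
$$\Delta(S)=\frac{p\,\omega(S)}2\Big[\kappa+\frac23\big(\rho(S)-1\big)\Big]\varepsilon^3+O(\varepsilon^4).$$
If i) fails, there are $S<S'$ with $\rho(S)<\rho(S')$. Choose $\kappa$ so that the bracket is negative at $S$ and positive at $S'$. Then ii) fails for small $\varepsilon>0$. □

### C. Proof of Theorem 3

By Lemma 1-(b) and (5), the functions $U_{(0,\lambda)}$ are distinct and pointwise ordered as $\lambda$ ranges over $(0,1]$, and also as it ranges over $[1,\infty)$. By Lemma 2, their order is that of $D_1$, that is, of $a(\lambda)$. Hence $G((0,\lambda),S)$ is strictly decreasing on $(0,1]$ and strictly increasing on $[1,\infty)$. In particular, $\theta(\alpha,\beta)$ is nondecreasing in each argument.

For the entropy, exchanging the classes gives $G((0,\alpha),0)=G((0,1/\alpha),0)$. So $\Delta(0)$, and hence $\theta$, has the sign of $\log(\alpha\beta)$.

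a) Each choice of ADA is a function of earlier observations. Given the class and the past, the unobserved coordinates are therefore independent and keep their original laws. A vector $g=\sum c_kv_k$ outside the observed span has type $(0,\lambda)$ with
$$\lambda=\sum c_k^2\lambda_k\Big/\sum c_k^2,$$
where both sums run over the unobserved indices. By the monotonicity above, a maximizer has $\lambda=\alpha_{j+1}$ or $\lambda=\beta_{i+1}$. These values are extreme, so the unobserved part of $g$ lies in the corresponding eigenspace. Theorems 1 and 2 decide between the two.

b) The two classes have the same null sets, so we work under $\mathcal P_0$. For the empty word, $l_{00}=r_{00}=S_0$, and the claim is a).

For a nonempty word of positive probability, we show by induction that the conditional law of the score is equivalent to Lebesgue measure on $(l_{ij},r_{ij})$. Suppose that the letter B is appended, with positive probability, in state $(i,j)$. Conditioning on $S_{i+j}\le\theta_{ij}$ leaves either the point mass at $S_0$, or a law equivalent to Lebesgue measure on an interval with lower end $l_{ij}$. By (2), we then add an independent increment whose law is equivalent to Lebesgue measure on $(-\frac12\log\beta_{i+1},\infty)$. The law of the sum is equivalent to Lebesgue measure on
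$$\big(l_{ij}-\tfrac12\log\beta_{i+1},\ \infty\big)=(l_{i+1,j},\,r_{i+1,j}).$$
For the letter A, the increment ranges over $(-\infty,-\frac12\log\alpha_{j+1})$, and the same argument applies to the upper end. Statement b) now follows from a).

c) Apply b) repeatedly.

d) If all thresholds are infinite, the rule ignores the score. Conversely, suppose that one order serves for all priors, and consider the first state along it where $\theta_{ij}$ is finite. If this state is $(0,0)$, the first letter depends on the prior. Otherwise (3) holds for a suitable $S_0$. Both cases are excluded, so every threshold along the order is infinite.

By monotonicity of $\theta$, each selected eigenvalue then has an infinite threshold against every eigenvalue that remains on the other side of 1. This covers all pairs $(\alpha_j,\beta_i)$. □

### D. Proof of Theorem 4

Below, $K$ and $K_1$ depend only on the five fixed numbers, and $K$ may change from line to line. Since $e^{S_m-S_0}$ is the likelihood ratio of the observations,
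$$e_m=(1-p_0)\,\mathbb E_0\min(1,e^{S_m}).\tag{10}$$

*1) Thresholds:* Both $C_0(\alpha,\beta)$ and $C_1(\alpha,\beta)$ increase with each argument. Hence $C_0>0>C_1$, and $\theta$ is finite, on a neighborhood of the rectangle $[\underline\alpha,\overline\alpha]\times[\underline\beta,\overline\beta]$.

With $Z$ standard normal, the gain of $(0,\lambda)$ is
$$H(p)-(1-p)\,\mathbb E\log\big(1+e^{S+\ell_\lambda(Z)}\big)-p\,\mathbb E\log\big(1+e^{-S-\ell_\lambda(\sqrt\lambda Z)}\big).$$
This is $C^1$ in $(\lambda,S)$, since the derivatives of the integrands are locally $O(1+Z^2)$. Because $\omega$ and $\rho$ are bounded and $w$ is integrable, we may differentiate (8) under the integral, which gives $\Gamma'<0$. Thus $\Delta'(\theta)<0$. By the implicit function theorem, $\theta$ is $C^1$, and hence bounded and Lipschitz on the rectangle. Let $\Theta$ bound both $|\theta|$ and $|S_0|$.

*2) Chernoff parameters:* By (4), $\partial_\lambda\chi$ has the sign of $\lambda-1$ for $0<\gamma<1$. As a function of $\gamma\in[0,1]$, $\chi$ is nonnegative and strictly concave, with maximizer
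$$\sigma(\lambda)=\frac\lambda{\lambda-1}-\frac1{\log\lambda}=\frac12+\frac12\Big(\coth b-\frac1b\Big),\qquad b=\tfrac12\log\lambda .$$
The function $\sigma$ increases from 0 to 1 and tends to $1/2$ at $\lambda=1$. So the maximizers $\gamma_A$ and $\gamma_B$ that define $\mathcal C_A$ and $\mathcal C_B$ satisfy $0<\gamma_A<\frac12<\gamma_B<1$.

*3) Upper bound on $e_m$:* Let $F(s):=\min(e^{\gamma_As},e^{\gamma_Bs})$. This equals $e^{\gamma_Bs}$ for $s\le0$ and $e^{\gamma_As}$ for $s>0$. Moreover, $\min(1,e^s)\le F(s)$ and $F(s+d)\le e^{|d|}F(s)$.

For $n<m$, let $\vartheta_n$ be the threshold in force after $n$ observations, and put $\vartheta_m:=\vartheta_{m-1}$. Let $\chi_n$ be $\chi(\beta_{i+1},\gamma_B)$ if the next letter is B, and $\chi(\alpha_{j+1},\gamma_A)$ if it is A. Both $\chi_n$ and $\vartheta_{n+1}$ are functions of the first $n$ observations. Bounding $F$ by the exponential that agrees with it at $S_n-\vartheta_n$ gives
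$$\mathbb E_0\big[F(S_{n+1}-\vartheta_n)\mid\text{first }n\text{ observations}\big]\le e^{-\chi_n}F(S_n-\vartheta_n).$$
Consequently,
$$F(S_n-\vartheta_n)\,\exp\sum_{k<n}\big(\chi_k-|\vartheta_{k+1}-\vartheta_k|\big)$$
is a $\mathcal P_0$-supermartingale, with initial value at most $K$.

The two eigenvalue sequences are monotone and $\theta$ is Lipschitz, so $\sum_k|\vartheta_{k+1}-\vartheta_k|\le K$ along every order. The sequences $\chi(\beta_k,\gamma_B)$ and $\chi(\alpha_k,\gamma_A)$ are nonincreasing in $k$. For an order with $i$ letters B, we therefore have
$$\sum_{k<m}\chi_k\ \ge\ \frac im\,\mathcal C_B+\frac{m-i}m\,\mathcal C_A\ \ge\ \min(\mathcal C_A,\mathcal C_B).$$
Together with (10), this gives
$$e_m\le e^\Theta\,\mathbb E_0F(S_m-\vartheta_m)\le Ke^{-\min(\mathcal C_A,\mathcal C_B)}.$$

*4) Lower bound on $e_m$:* We prove that $e_m\ge e^{-\mathcal C_B-K\sqrt m}$ by an exponential change of measure. The argument does not depend on how ties are broken, so exchanging the classes gives the same bound with $\mathcal C_A$.

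Let $\ell_k$ be the score increment of the coordinate of $\beta_k$. Let $\mathcal Q$ have density $\prod_{k\le m}e^{\gamma_B\ell_k+\chi(\beta_k,\gamma_B)}$ with respect to $\mathcal P_0$. Under $\mathcal Q$, these coordinates are independent centered Gaussians with variances in $[1,\overline\beta]$. The $\ell_k$ thus have bounded means and variances.

The $\mathcal Q$-mean of $\ell_k$ is $\nu_k=-\partial_\gamma\chi(\beta_k,\gamma_B)$, which has the sign of $\gamma_B-\sigma(\beta_k)$. Since $\sigma(\beta_k)$ is nonincreasing in $k$, the negative $\nu_k$ precede the positive ones. Also $\sum_{k\le m}\nu_k=0$, by the definition of $\gamma_B$. All partial sums $\sum_{k\le n}\nu_k$ are therefore nonpositive.

The first letter is deterministic. Put $r=1$ if it is A, and $r=2$ if it is B. By Kolmogorov's maximal inequality, for a suitable $K_1$ the event
$$\Omega:=\Big\{\sum_{k=r}^n\ell_k\le K_1\sqrt m\ \text{ for all }n<m,\quad\sum_{k=r}^{m-1}\ell_k\ge-K_1\sqrt m\Big\}$$
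has $\mathcal Q(\Omega)\ge\frac12$. Undoing the change of measure on the coordinates $r,\dots,m-1$, and using $\chi\ge0$, we get
$$\mathcal P_0(\Omega)\ge\tfrac12\,e^{-\mathcal C_B-K_1\sqrt m}.$$

Put $M:=\Theta+1+K_1\sqrt m$. Let $\Omega'$ be the event that the $r$th letter is A and $S_r\in[-M-1,-M]$. If $r=2$, the event $S_1\in(\Theta,\Theta+1)$ has probability at least $1/K$ and forces the second letter to be A. In both cases, it then suffices that the increment of $\alpha_1$ fall in a prescribed unit interval inside $[-M-\Theta-2,-1]$. By (2), the density of this increment is at least $e^{-KM}$ there. Hence $\mathcal P_0(\Omega')\ge e^{-K\sqrt m}$.

The events $\Omega$ and $\Omega'$ involve different coordinates, so they are independent. On their intersection, the score stays below $-\Theta$ from time $r$ on, ADA observes $\beta_r,\dots,\beta_{m-1}$, and $S_m\ge-K\sqrt m$. The bound follows from (10). □

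## VIII. Crossings of Gaussian ROC Curves

This section proves Lemma 1. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

### A. Intervals of Given Gaussian Mass

Fix $q\in(0,1)$. For each center $c\ge0$, there is a unique half-width $h>0$ such that
$$\Phi(c+h)-\Phi(c-h)=q.\tag{11}$$
Put $\tau:=ch$ and $T:=\tanh\tau$. Since $\phi(c+h)/\phi(c-h)=e^{-2\tau}$, differentiating (11) gives
$$\frac{dh}{dc}=T,\qquad\frac{d\tau}{dc}=h+cT>0.$$
We may therefore use $\tau\in[0,\infty)$ as the parameter. Write $c_q(\tau)$ and $h_q(\tau)$ for the center and half-width, and let $d_q:=h_q\,\phi(c_q-h_q)$.

Up to a constant, $\log d_q=\log h_q-\frac12(c_q^2+h_q^2)+\tau$. We obtain
$$\frac{d\log h_q}{d\tau}=\frac T{\tau T+h_q^2},\qquad\frac{d\log d_q}{d\tau}=1-T+\frac{T-\tau(1-T^2)}{\tau T+h_q^2}.\tag{12}$$
For $\tau>0$, both numerators are positive, because
$$T-\tau(1-T^2)=\frac{\sinh2\tau-2\tau}{2\cosh^2\tau}.$$
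At fixed $\tau$, increasing $h$ widens the interval and does not move its center $\tau/h$ away from zero. Hence $h_q(\tau)$ is strictly increasing in $q$. For $\tau>0$, both derivatives in (12) are thus strictly decreasing in $q$.

As $\tau\to\infty$, (11) gives $h_q-c_q\to\Phi^{-1}(q)$, so that $h_q\sim\sqrt\tau$. We conclude that for $q<q'$, both of the following ratios are strictly increasing on $[0,\infty)$, with the limits shown:
$$\frac{h_q(\tau)}{h_{q'}(\tau)}\ \uparrow\ 1,\qquad\frac{d_q(\tau)}{d_{q'}(\tau)}\ \uparrow\ \frac{\phi(\Phi^{-1}(q))}{\phi(\Phi^{-1}(q'))}.\tag{13}$$

### B. Proof of Lemma 1

The null type has $R(\xi)=\xi$, and every other type has $\xi<R(\xi)<1$ on $(0,1)$. We may therefore assume that neither type is null.

For a nonnull type, the law of $L$ has no atoms and its support is an interval. By the Neyman–Pearson lemma, $R$ is $C^1$ on $(0,1)$, with $R(\xi)=\mathcal P_1(L>t)$ and $R'(\xi)=t$, where $\mathcal P_0(L>t)=\xi$.

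Fix $0<\xi<\zeta<1$, and consider all the types with $R(\xi)=\zeta$. We claim that among them, *$\lambda$ determines the type, and the slope $t=R'(\xi)$ is a strictly decreasing function of $\lambda$.*

If $\lambda=1$, the set $\{L>t\}$ is a half-line. This gives $\eta=\Phi^{-1}(\zeta)-\Phi^{-1}(\xi)$ and
$$t=t_*:=\phi(\Phi^{-1}(\zeta))\big/\phi(\Phi^{-1}(\xi)).$$

If $\lambda\ne1$, then $\log L$ is quadratic, and $L=t$ at the two ends of a bounded interval $J$. Let $c_y$ and $h_y$ be the center and half-width of $J$ in the standard units of class $y$. The density of class $y$ at the two ends is $2h_y\phi(c_y\pm h_y)/|J|$. Equality of $L$ at the two ends means that $c_0h_0=c_1h_1=:\tau$. After reflecting the axis if necessary, we may assume that $\tau\ge0$. Then
$$\sqrt\lambda=\frac{h_0}{h_1},\qquad t=\frac{h_1\phi(c_1-h_1)}{h_0\phi(c_0-h_0)},\qquad\eta=|c_0-\sqrt\lambda\,c_1|=c_0\,|\lambda-1|.\tag{14}$$

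- If $\lambda<1$, then $L>t$ inside $J$, and $J$ has masses $\xi$ and $\zeta$ in the two classes. Hence $\sqrt\lambda=h_\xi(\tau)/h_\zeta(\tau)$ and $1/t=d_\xi(\tau)/d_\zeta(\tau)$. By (13), $\lambda$ increases strictly with $\tau$, while $t$ decreases strictly and stays above $t_*$.
- If $\lambda>1$, then $L>t$ outside $J$, and $J$ has masses $1-\xi$ and $1-\zeta$. Hence $1/\sqrt\lambda=h_{1-\zeta}(\tau)/h_{1-\xi}(\tau)$ and $t=d_{1-\zeta}(\tau)/d_{1-\xi}(\tau)$. By (13), $\lambda$ decreases strictly with $\tau$, while $t$ increases strictly and stays below $t_*$.

In both cases $\lambda$ determines $\tau$, and then $\eta$ by (14). This proves the claim.

Now let $\xi\in(0,1)$ be a zero of $R_B-R_A$. The two types are distinct, so the claim gives $\lambda_A<\lambda_B$ and $R_B'(\xi)<R_A'(\xi)$. A $C^1$ function on an interval whose derivative is negative at each of its zeros has at most one zero, where it passes from positive to negative. This proves a).

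For b), the assumption $\eta_A=\eta_B=0$ forces $\tau=0$ in (14). On each side of 1, the point $(\xi,\zeta)$ then determines $\lambda$. So the two curves have no common point over $(0,1)$. □

## IX. Proof of Lemma 2

The representation is classical [14], and we include its short proof. Let $f$ be convex and $C^2$ on $(0,\infty)$. Taylor's formula reads
$$f(L)-f(1)-f'(1)(L-1)=\int_0^1f''(t)(t-L)_+\,dt+\int_1^\infty f''(t)(L-t)_+\,dt .$$
Since $\mathbb E_0L=1$, Tonelli's theorem gives
$$\mathbb E_0f(L)-f(1)=\int_0^\infty f''(t)\,U_E(t)\,dt.\tag{15}$$
Apply (15) to the function $f_S$ of (9), to $t\log t$, and to $-\log t$. The substitution $t=e^u$ yields the three formulas. □

## X. Error of the Heuristic Threshold

Take $\alpha=1/4$ and let $\beta\downarrow\beta_*$, as in Example 1. Then $\theta\to-\infty$, and $C_1$ tends to a negative limit. The entropy weight satisfies $\omega(s)=1-e^s\omega(s)$. By (6), the equation $\Delta(\theta)=0$ therefore reads
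$$\tfrac12C_0\,e^{-\theta}=\int w(u)\,e^u\,\omega(\theta+u)\,du .$$

We have $w(u)\ge U_{(0,\beta_*)}(e^u)-U_{(0,\alpha)}(e^u)$. By (15),
$$\int U_{(0,\lambda)}(e^u)\,e^u\,du=\tfrac12\big(\mathbb E_0L^2-1\big),$$
which is finite if and only if $\lambda<2$. Since $a(2)<a(1/4)$, we have $\beta_*>2$. As $\omega(\theta+u)\uparrow1$, monotone convergence gives $C_0e^{-\theta}\to\infty$. Hence
$$\log\frac{C_0}{-C_1}-\theta\ \longrightarrow\ +\infty .\qquad\square$$
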